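# Distribution-free root cause analysis under stationarity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for the first of $K$ data streams to change, when observations within a stream may be dependent in an arbitrary and unknown way. Existing distribution-free methods need exchangeability on each side of a change. We show that stationarity is enough, with no mixing condition, although under stationarity no informative confidence set exists for the changepoint of a single stream.

It suffices that some two streams are independent. Under this condition we construct a tuning-free confidence set with finite-sample coverage. It isolates the root for all ergodic pre- and post-change processes, provided that the root's lead diverges and the changes fall in an interior stretch of length $o(n)$ of the $n$ time points. The independent pair, the diverging lead and a bound on the stretch are each necessary.

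For mutually independent streams we give an explicit $p$-value with no multiplicity correction. Under exponential concentration it needs a lead of only order $\log K$, and it attains an exact threshold. When the changes lie in $[an,bn]$, the root can be isolated at level $\alpha$ if $(b-a)/\min\{b,1-a\}<\alpha$, and no valid method does so uniformly if the inequality is reversed. Finally, when the changes are close together, every procedure valid in an i.i.d. model with known densities can be made valid under stationarity with an arbitrarily small loss of power.

## 1 Introduction

In this paper, we ask whether the first of several streams to change can be identified with finite-sample confidence when nothing is known about serial dependence. Hore and Ramdas (2026b) proposed this stream as a proxy for the root cause of a disruption. Their conformal method, CROC, returns a confidence set for it by permuting observations on either side of candidate changepoints. Latencies, sensor readings and financial indicators are typically autocorrelated, so these permutations do not preserve their law. The authors leave within-stream dependence as an open direction. The usual remedy is to assume mixing and accept a loss of coverage that depends on unknown coefficients. We show that neither is necessary.

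Formally, we observe $\mathbf X=(X_{i,k})_{i\in[n],k\in[K]}$, where $[n]=\{1,\dots,n\}$ and stream $k$ takes values in a standard Borel space $\mathcal X_k$. We write $\mathbf X^{[k]}$ for stream $k$, $\mathbf X^{[-k]}$ for the vector-valued sequence of the other streams, and $X_{u:v,k}=(X_{u,k},\dots,X_{v,k})$. Stream $k$ has a changepoint $\xi_k\in[n]$.

The *root-cause index* is $k_\star=\arg\min_k\xi_k$, assumed unique, and $\xi_\star=\xi_{k_\star}$. The *lead* of $\boldsymbol\xi$ is $\min_{k\ne k_\star}\xi_k-\xi_\star$, and its *duration* is $\max_k\xi_k-\xi_\star$. For $\tau\in(0,1/2)$, we call $\boldsymbol\xi$ *$\tau$-interior* if it lies in $[\tau n,(1-\tau)n]^K$.

### 1.1 Root cause analysis under stationarity

A finite sequence $Y_{1:r}$ is *stationary* if $Y_{1:r-1}\overset{d}{=}Y_{2:r}$.

**Assumption 1.** For each $k$, the segments $X_{1:\xi_k,k}$ and $X_{\xi_k+1:n,k}$ are each stationary.

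We consider four nested classes of laws satisfying Assumption 1.

| Class | Additional requirement |
|---|---|
| $\mathfrak P_{\rm seg}$ | all $2K$ segments are mutually independent |
| $\mathfrak P_{\rm ind}$ | the $K$ streams are mutually independent |
| $\mathfrak P_{\rm pair}$ | some two streams, not known in advance, are independent |
| $\mathfrak P_{\rm all}$ | none |

The smallest class is the CROC model with stationarity in place of exchangeability, so it contains that model.

**Definition 1.** A possibly randomized set $\mathcal K(\mathbf X)\subseteq[K]$ is *valid over $\mathfrak P$* at level $\alpha\in(0,1)$ if $\mathbb P(k_\star\in\mathcal K)\ge1-\alpha$ for every $\boldsymbol\xi$ and every law in $\mathfrak P$ with changepoints $\boldsymbol\xi$.

Two benchmark models recur. Fix distributions $P_{0,k}\neq P_{1,k}$ on each $\mathcal X_k$. Under $\mathbb P_{\mathbf t}$ all observations are independent, and stream $k$ is drawn from $P_{0,k}$ up to time $t_k$ and from $P_{1,k}$ afterwards. Under $\mathbb Q_{\mathbf t}$, an independent fair coin for each stream first decides whether to swap $P_{0,k}$ and $P_{1,k}$.

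Earlier distribution-free confidence sets for changepoints rely on exchangeability in time (Dandapanthula and Ramdas, 2025; Hore and Ramdas, 2026a,c). So do the extensions of CROC to contaminated data (Yu et al., 2026) and to dependent streams (Jain and Bhattacharjee, 2026). Conformal guarantees for time series generally carry an error term that measures dependence (Chernozhukov et al., 2018; Barber and Pananjady, 2025). For general ergodic regimes, changepoints can be estimated to within $o(n)$, but without confidence statements (Ryabko and Ryabko, 2010; Khaleghi and Ryabko, 2016).

Our closest technical antecedents test for association between two series. The shift tests of Harris (2020) and Yuan and Shou (2024) need only stationarity, and Liang et al. (2025) control false positives in coincidence detection. From this work we take the principle that events in independent stationary series rarely coincide. Our Lemma A.1 is a one-sided version of Harris's counting argument, in the spirit of Kac (1947). That random locations in a stationary process must be spread out is the theme of Samorodnitsky and Shen (2013). Our problem differs because the null hypothesis itself contains real changes at unknown times, possibly adjacent ones, and their order is what must be inferred.

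### 1.2 Our contributions

- We introduce Stationary Root Cause Analysis (STROC), which converts arbitrary sliding-window detectors into $p$-values for the root. These are valid over $\mathfrak P_{\rm ind}$ in finite samples, with no correction for $K$ (Theorem 3.1).

- We prove a universality property. For short durations, any procedure valid under $\{\mathbb P_{\mathbf t}\}$, including any instance of CROC, is reproduced almost exactly by one valid over $\mathfrak P_{\rm seg}$ (Theorem 4.1).

- We determine exactly how long the duration may be, and show that STROC attains this threshold (Corollary 5.3). Below it, a lead of order $\log K$ suffices. The sharpness theorem for CROC asks for a lead much larger than $K\log K$.

- We allow dependence within and across streams simultaneously. A single procedure is valid over $\mathfrak P_{\rm pair}$, isolates the root for all ergodic regimes, and localizes every changepoint to within $O_P(1)$ (Theorem 6.2). Over $\mathfrak P_{\rm all}$ this is impossible (Proposition 6.3).

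**Organization of the paper.** Section 2 describes the method, and Sections 3 and 4 treat validity and universality. Section 5 studies sharpness, Section 6 handles cross-stream dependence, and Section 7 concludes. Proofs are in the appendix.

## 2 Methodology

### 2.1 Background: a single data stream

One might try to localize each changepoint separately and then compare the results. Under Assumption 1 this fails, even when $P_0$ and $P_1$ have disjoint supports.

**Proposition 2.1.** *Let $K=1$. Suppose $\mathcal C(\mathbf X)\subseteq[n-1]$ contains $\xi$ with probability at least $1-\alpha$ whenever Assumption 1 holds with $\xi\in[n-1]$. Then*
$$\frac1{n-1}\sum_{t=1}^{n-1}\mathbb E_{\mathbb Q_t}|\mathcal C|\ \ge\ (1-\alpha)(n-1).$$

The reason is that a stationary process can imitate a change perfectly. However, it cannot control when the imitation occurs. To use this fact, we attach two objects to a sequence $Y=Y_{1:n}$.

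**(i) Alarms.** A *detector* is any fixed measurable map $\phi$ from windows of length $L$ to $\{0,1\}$. It produces alarms $A_i=\phi(Y_{i-L+1:i})$ for $L\le i\le n$. It may train a model inside its window, and it need not be calibrated.

**(ii) Onsets.** Fix a run length $m\ge1$ and a budget $\eta>0$. The *raw onset* $\tilde F$ is the smallest $s$ with $A_s=\dots=A_{s+m-1}=1$, or $\infty$ if there is none. The *forward onset* $F(Y)$ equals $\tilde F$ if $\tilde F<\infty$ and
$$\sum_{i=L}^{\tilde F+m-1}A_i\le\eta\,(\tilde F-L+1),\tag{2.1}$$
and equals $\infty$ otherwise. The *backward onset* is $G(Y)=n-F(Y_n,\dots,Y_1)$, which may use a different detector. Its raw version $\tilde G$ is defined in the same way.

For good detectors, $G$ falls just before the changepoint and $F$ just after it. Requiring a run lets the detector raise isolated false alarms, which keeps its delay short. The next lemma holds for every detector.

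**Lemma 2.2.** *If $Y_{1:t}$ is stationary, then*

1. *$s\mapsto\mathbb P(\tilde F=s)$ is nonincreasing on $\{L,\dots,t-m+1\}$;*
2. *$\mathbb P(t-m+1<F\le t)\le\eta$.*

*If $Y_{t+1:n}$ is stationary, then $s\mapsto\mathbb P(\tilde G=s)$ is nondecreasing on $\{t+m-1,\dots,n-L\}$, and $\mathbb P(t\le G<t+m-1)\le\eta$.*

### 2.2 Stationary root cause analysis

To test whether $k$ is the root, we scan the other streams forward and stream $k$ backward. Set $F_{-k}=F(\mathbf X^{[-k]})$ and $G_k=G(\mathbf X^{[k]})$. If $k$ is the root and $F_{-k}\le G_k$, one of the two onsets is on the wrong side of $\xi_k$. By Lemma 2.2 and independence, that onset is unlikely to land near the other. We therefore define
$$p_{(k)}=\begin{cases}2\eta+\dfrac{G_k-F_{-k}+1}{\min\{G_k,\;n-F_{-k}\}-L+1},&F_{-k}\le G_k,\\[2mm]1,&\text{otherwise.}\end{cases}\tag{2.2}$$

> **Algorithm 1: STROC**
>
> *Input:* data $\mathbf X$, level $\alpha$, detectors, and $L,m,\eta$.
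> 1. For each $k$, compute $F_{-k}$, $G_k$ and $p_{(k)}$.
> 2. Return $\mathcal K^{\rm STROC}=\{k:p_{(k)}>\alpha\}$.

The algorithm uses no permutations and does not search over changepoint configurations.

## 3 Finite-sample validity of STROC

**Theorem 3.1 (Validity).** *For all $n$, $K\ge2$, detectors and $L,m,\eta$, every law in $\mathfrak P_{\rm ind}$ satisfies $\mathbb P(p_{(k_\star)}\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$. Hence $\mathcal K^{\rm STROC}$ is valid over $\mathfrak P_{\rm ind}$.*

The proof uses only three facts: the non-root streams are jointly stationary up to $\xi_\star$, the root is stationary after $\xi_\star$, and the root is independent of the rest. The non-root streams may therefore depend on one another, and may drift or change repeatedly after $\xi_\star$. No factor of $K$ appears because they are treated as one process with one onset.

## 4 Universality

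Hore and Ramdas (2026b) show that every method valid under exchangeability is an instance of CROC. We now ask how much power is lost by requiring validity under stationarity. For short durations the loss is arbitrarily small, even relative to an oracle that knows the densities and knows that the observations are independent.

**Theorem 4.1 (Universality).** *Fix $K\ge2$, pairs $P_{0,k}\ne P_{1,k}$, $\tau\in(0,1/2)$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $n$, some randomized map $T$ sends $\mathbf X$ to either a data array or an abstention symbol $\bot$ and has the following properties.*

1. *For every law in $\mathfrak P_{\rm seg}$ with changepoints $\boldsymbol\xi$, and every measurable set $E$ of arrays,*
$$\mathbb P(T(\mathbf X)\in E)\le\mathbb P_{\boldsymbol\xi}(E)+\varepsilon.$$
2. *If $\boldsymbol\xi$ is $\tau$-interior with duration at most $cn$, then $\mathbb P_{\boldsymbol\xi}(T(\mathbf X)=\bot)\le\varepsilon$.*

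*Consequently, for every $\mathcal K$ valid at level $\alpha$ over $\{\mathbb P_{\mathbf t}\}$ alone, there is a $\tilde{\mathcal K}$ valid at level $\alpha$ over $\mathfrak P_{\rm seg}$ such that, under each $\mathbb P_{\boldsymbol\xi}$ in part 2, the laws of $\tilde{\mathcal K}$ and $\mathcal K$ differ by at most $3\varepsilon/\alpha$ in total variation.*

In words, $T$ either abstains or turns dependent data into nearly independent data with the same unknown changepoints. It is a randomization in the sense of Le Cam (1964). Like the oracle score of CROC, it uses the working distributions $P_{0,k},P_{1,k}$. Coverage does not require them to be correct.

## 5 Role of the detector

Validity holds for all detectors, but power depends on the choice. A comparison of averages turns out to reach the optimal threshold.

### 5.1 Asymptotic sharpness of STROC

Let $K=K_n\ge2$, and let $\boldsymbol\xi$ be $\tau$-interior. Suppose stream $k$ has a given real feature $h_k$ whose pre- and post-change means differ by at least $\delta>0$. The means and the sign of their difference are unknown. Suppose also that the average $\bar h$ of any $d$ consecutive feature values within a segment of mean $\mu$ satisfies
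$$\mathbb P(|\bar h-\mu|\ge\delta/4)\le Be^{-\kappa d}.\tag{5.1}$$
Here $\tau,\delta,B,\kappa$ are fixed positive constants.

Condition (5.1) holds for bounded features of ergodic finite-state hidden Markov models. In the i.i.d. model with total variation distances at least $\delta$, we may take $h_k$ to be the indicator that the post-change density exceeds the pre-change density. Hoeffding's inequality then gives $B=2$ and $\kappa=\delta^2/8$.

Choose integers $\ell=\ell_n=o(n)$ with $\kappa\ell-\log K\to\infty$, and put
$$q=\frac{KBe^{-\kappa\ell}}{1-e^{-\kappa}},\qquad m=\ell+\lceil n\sqrt q+\sqrt n\,\rceil,\qquad L=4m,\qquad\eta=\sqrt{m/n}.$$
A stream raises an alarm if, for some $d\in[\ell,2m]$, the average of the last $d$ feature values in the window differs from that of the first $2m$ by more than $\delta/2$. We use this rule in both directions. The detector for $\mathbf X^{[-k]}$ fires when any of its streams does. The total cost is $O(Kn^2)$ operations.

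For $0<a<b<1$, define
$$\lambda(a,b)=\frac{b-a}{\min\{b,\,1-a\}}.$$

**Theorem 5.1.** *Under these conditions, if the lead is at least $2\ell$, then*
$$\mathbb P(p_{(k_\star)}=1)\to1,\qquad\max_{k\ne k_\star}\bigl|p_{(k)}-\lambda(\xi_\star/n,\xi_k/n)\bigr|\overset{P}{\longrightarrow}0,$$
*uniformly over all such laws.*

Thus, once the lead is long enough to resolve, a *shorter* lag gives *stronger* evidence.

A standard second-moment argument shows that the order $\log K$ is needed even for independent data. Let all streams share $(P_0,P_1)$ with $\chi^2=\chi^2(P_1\|P_0)<\infty$, and let all non-root streams change at $\xi_\star+\Delta$. Moving a uniformly chosen one to $\xi_\star-1$ changes the root. The resulting mixture has $\chi^2$-divergence at most $(1+\chi^2)^{\Delta+1}/(K-1)$ from the original law.

### 5.2 The optimal threshold

The quantity $\lambda$ limits every valid method.

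**Theorem 5.2.** *Let $\mathcal K$ be valid over $\mathfrak P_{\rm ind}$, and fix any pairs $P_{0,k}\neq P_{1,k}$. For integers $2\le u<v\le n-1$ and $1\le r<v-u$, some $\mathbf t\in[u,v]^K$ with lead at least $r$ satisfies*
$$\mathbb Q_{\mathbf t}(\mathcal K\subseteq\{k_\star\})\le\alpha\,\frac{\min\{v,\,n-u\}}{v-u-r}.$$

The function $\lambda(a,b)$ decreases when $[a,b]$ shrinks, and $\mathbb Q_{\mathbf t}$ is a mixture of i.i.d. changepoint models. The two theorems therefore give the following.

**Corollary 5.3 (Exact threshold).** *Fix pairs $P_{0,k},P_{1,k}$ at total variation distance at least $\delta$. Consider the i.i.d. models that use each pair in either order, with changepoints in $[an,bn]$ and lead at least $2\ell_n$.*

1. *If $\lambda(a,b)<\alpha$, then $\mathbb P(\mathcal K^{\rm STROC}=\{k_\star\})\to1$ uniformly over these models.*
2. *If $\lambda(a,b)>\alpha$, no confidence set valid over $\mathfrak P_{\rm ind}$ has this property.*

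Assuming geometric mixing at an unknown rate does not move the threshold (Appendix A.4).

## 6 STROC under cross-stream dependence

We now allow the root to depend on its competitors, and assume only that some two streams are independent. If the onsets of those two nearly coincide, they are unlikely to be far from a true changepoint, which is a nonrandom time. A false onset in any other stream is unlikely to fall near a nonrandom time, whatever the dependence.

> **Algorithm 2: STROC-dep**
>
> *Input:* data $\mathbf X$, detectors, $L,m,\eta$, and positive integers $D,N$.
> 1. For each $k$, compute $F_k=F(\mathbf X^{[k]})$ and $G_k=G(\mathbf X^{[k]})$.
> 2. Call the onsets *certified* if all $2K$ lie in $[L+N,\,n-L-N]$ and within $D$ of one another.
> 3. If certified, return the intervals $(G_k,F_k)$ and the set $\{k:G_k<F_j\text{ for all }j\ne k\}$. Otherwise return the intervals $[n]$ and the set $[K]$.

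**Theorem 6.1.** *For every law in $\mathfrak P_{\rm pair}$,*
$$\mathbb P\bigl(\text{certified, and }\xi_k\notin(G_k,F_k)\text{ for some }k\bigr)\le2K\eta+\frac{4K(D+m)}N.$$
*Outside this event, the returned set contains $k_\star$.*

We next remove all tuning. For each stream, consider the countable family of features
$$g(y_{1:w})=\mathbf 1\{y_{1:w}\in E\}-c.$$
Here $w\in\mathbb N$, $c\in(0,1)$ is rational, and $E$ ranges over a countable algebra generating the Borel sets of $\mathcal X_k^w$. Given $g$ and $\gamma>0$, let $W=\lceil\gamma n\rceil$ and $g_i=g(Y_{i-w+1:i})$, and define
$$S_i=\max_{0\le d\le W}\sum_{u=i-d+1}^ig_u,\qquad A_i=\mathbf 1\Bigl\{\frac1W\sum_{u=i-W+1}^i\mathbf 1\{S_u\ge S_i\}\le\gamma\Bigr\}.\tag{6.1}$$
If $w>W$, set $A_i=0$. This detector thresholds a sliding conformal $p$-value of the CUSUM score of Page (1954). We pair it with
$$L=3W,\qquad N=W,\qquad D=m=\lceil\gamma^2n/4\rceil,\qquad\eta=3\gamma.\tag{6.2}$$

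List the $2K$-tuples of features, one feature per stream and direction, so that each tuple appears infinitely often. Run Algorithm 2 with the $e$-th tuple and $\gamma_e=\alpha/(10Ke(e+1))$, for each of the finitely many $e$ with $\gamma_e^2n\ge4$. Intersect the outputs to obtain a set $\mathcal K^{\rm univ}\subseteq[K]$ and intervals $\mathcal I_1,\dots,\mathcal I_K\subseteq[n]$.

**Theorem 6.2.** *Fix $K\ge2$.*

1. *For every $n$ and every law in $\mathfrak P_{\rm pair}$, with probability at least $1-\alpha$ we have $k_\star\in\mathcal K^{\rm univ}$ and $\xi_k\in\mathcal I_k$ for all $k$.*
2. *Suppose the two segments of each stream are stretches of two distinct stationary ergodic processes whose laws do not depend on $n$. The $2K$ segments may be coupled arbitrarily. If $\boldsymbol\xi$ is $\tau$-interior for some fixed $\tau$ and has duration $o(n)$, then $\max_k|\mathcal I_k|=O_P(1)$. If also the lead tends to infinity, then*
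$$\mathbb P(\mathcal K^{\rm univ}\subseteq\{k_\star\})\to1.$$

*When both parts apply, $\mathbb P(\mathcal K^{\rm univ}=\{k_\star\})\ge1-\alpha-o(1)$.*

The lead may diverge arbitrarily slowly. The processes may have long memory, and a change may alter only their dependence structure.

Theorem 5.2 shows that the condition on the duration cannot be dropped. Neither can the condition on the lead. If the lead is bounded and $P_{1,k}\ll P_{0,k}$, moving the runner-up $k$ to $\xi_\star-1$ gives contiguous laws under which $k$ must be retained with probability $1-\alpha$. Finally, some independence is needed.

**Proposition 6.3.** *If $\mathcal K$ is valid over $\mathfrak P_{\rm all}$, then for every $k$ and $\mathbf d\in\{0,\dots,D\}^K$,*
$$\frac1{n-1}\sum_{s=1}^{n-1-D}\mathbb Q_{s\mathbf 1+\mathbf d}(k\notin\mathcal K)\le\alpha.$$

## 7 Discussion

Root cause analysis remains possible under arbitrary stationary dependence, where localization from a single stream is not. Changes that occur close together in independent streams confirm one another, and this takes over the role of exchangeability.

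The price is a record that is long relative to the duration. Corollary 5.3 quantifies it exactly: at $\alpha=0.1$, changes centered in the record may span about five percent of it. For longer durations an additional assumption, such as that of CROC, is required.

Our results are theoretical, and the constants in Section 6 are conservative. The exact threshold over $\mathfrak P_{\rm pair}$, and a version of Theorem 4.1 without working distributions, remain open.

## A Proofs

### A.1 Consequences of stationarity

In a stationary sequence, all windows of a given length have the same law. Stationarity is preserved by time reversal and by sliding-window maps.

**Lemma A.1.** *If $A_{1:r}$ is stationary and binary, then for every $\beta\ge0$,*
$$\mathbb P\Bigl(A_r=1,\ \sum_{i=1}^rA_i\le\beta r\Bigr)\le\beta.$$

*Proof.* Fix $j\in[r]$. The event implies that $A_r=1$ and that the last $j$ terms sum to at most $\beta r$. By stationarity, its probability is thus at most that of $E_j=\{A_j=1,\ \sum_{i\le j}A_i\le\beta r\}$. At most $\beta r$ of the events $E_1,\dots,E_r$ can occur together. Averaging over $j$ gives the claim. ∎

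**Proof of Lemma 2.2.** Both claims are vacuous if $t<L$. Otherwise $A_{L:t}$ is stationary.

Write $\{\tilde F=s\}=\{A_{L:s+m-1}\in\mathcal S\}$, where $\mathcal S$ is the set of binary words whose only block of $m$ consecutive ones is the final block. If $\tilde F=s+1$, then $A_{L+1:s+m}\in\mathcal S$. For $s+m\le t$ these two windows have the same law, which proves part 1.

If $t-m+1<F\le t$, the run starting at $F$ covers $t$. Hence $A_t=1$, and (2.1) gives $\sum_{i=L}^tA_i\le\eta(t-L+1)$. Lemma A.1 proves part 2. The statements about $G$ follow by reversal. ∎

### A.2 Proof of Theorem 3.1

Let $k=k_\star$, $t=\xi_\star$ and $\beta=\alpha-2\eta$. We may assume $\beta>0$, since otherwise $p_{(k)}>\alpha$ surely. The other streams are independent and each is stationary up to $t$, so $\mathbf X^{[-k]}$ is stationary up to $t$. Stream $k$ is stationary after $t$.

Let $F'$ be $\tilde F_{-k}$, reset to $\infty$ if it lies in $(t-m+1,t]$. Let $G'$ be $\tilde G_k$, reset to $-\infty$ if it lies in $[t,t+m-1)$. These two variables are independent. Let $\mathcal A$ be the event that $L\le F'\le G'\le n-L$ and
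$$G'-F'+1\le\beta\min\{G'-L+1,\ n-L-F'+1\}.$$
Part 2 of Lemma 2.2 and its backward version give $\mathbb P(p_{(k)}\le\alpha)\le2\eta+\mathbb P(\mathcal A)$.

Put $\pi=\mathbb P(F'\le t)$. The sequence $f\mapsto\mathbb P(F'=f,\,F'\le t)$ is nonincreasing on all integers $f\ge L$ and has total mass $\pi$. Given $G'=g$, the event $\mathcal A$ places $F'$ in a final stretch of $\{L,\dots,g\}$ containing at most a fraction $\beta$ of its points. A nonincreasing sequence gives such a stretch at most a fraction $\beta$ of its mass. Hence
$$\mathbb P(\mathcal A,\ F'\le t)\le\beta\pi.$$

On $\mathcal A\cap\{F'>t\}$ we have $G'\ge t$. The sequence $g\mapsto\mathbb P(G'=g,\,G'\ge t)$ is nondecreasing on all integers $g\le n-L$. Given $F'=f$, the event $\mathcal A$ places $G'$ in an initial stretch of $\{f,\dots,n-L\}$ containing at most a fraction $\beta$ of its points. Hence
$$\mathbb P(\mathcal A,\ F'>t)\le\beta(1-\pi).$$
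Adding the two bounds gives $\mathbb P(\mathcal A)\le\beta$. ∎

### A.3 Proof of Theorem 6.1

Call $F_k$ *spurious* if $F_k\le\xi_k-m+1$, and $G_k$ spurious if $G_k\ge\xi_k+m-1$. By the monotonicity in Lemma 2.2, for each onset and each $s\in[L+N,n-L-N]$,
$$\mathbb P(\text{the onset is spurious and equals }s)\le1/N.\tag{A.1}$$

Relabel the streams so that 1 and 2 are independent. Certification places $F_1$ and $G_1$ within $D$ of $F_2$. Conditioning on stream 2 and applying (A.1), each of them is certified and spurious with probability at most $(2D+1)/N\le2(D+m)/N$.

Suppose the onsets are certified and neither $F_1$ nor $G_1$ is spurious. Then every onset lies in
$$[F_1-D,\ G_1+D]\subseteq(\xi_1-m-D,\ \xi_1+m+D).$$
The last interval is nonrandom and contains fewer than $2(D+m)$ integers. By (A.1), for each remaining onset, the probability that this situation holds and the onset is spurious is at most $2(D+m)/N$. So certification with some spurious onset has probability at most $4K(D+m)/N$.

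If no onset is spurious but $\xi_k\notin(G_k,F_k)$, then $\xi_k-m+1<F_k\le\xi_k$ or $\xi_k\le G_k<\xi_k+m-1$. By Lemma 2.2, these events have total probability at most $2K\eta$. Finally, if all intervals are correct, then $G_{k_\star}<\xi_\star<\xi_j<F_j$ for every $j\ne k_\star$. ∎

### A.4 Proving the lower bounds

**Lemma A.2.** *Generate one stream from $\mathbb Q_t$, with $t$ uniform on $\{u,\dots,v-1\}$. Then its restriction to $[u,v]$ is stationary.*

*Proof.* Let $r=v-u$. Repeat the word $0^r1^r$ periodically and give it a uniform phase. The result is stationary. A window of length $r+1$ contains exactly one switch, and the $2r$ phases correspond bijectively to the $r$ positions and two directions of that switch. So the window has the law of the stream's regime labels on $[u,v]$. Drawing observations independently given the labels preserves stationarity. ∎

**Proof of Proposition 2.1.** With $t$ uniform on $[n-1]$, the whole stream is stationary, so Assumption 1 holds for every $\xi$. Under this mixture, each $\xi\in[n-1]$ belongs to $\mathcal C$ with probability at least $1-\alpha$. Sum over $\xi$. ∎

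**Proof of Proposition 6.3.** Draw $s$ uniformly from $[n-1]$, and let $t_j\in[n-1]$ equal $s+d_j$ modulo $n-1$. Draw the data from $\mathbb Q_{\mathbf t}$. Each $t_j$ is uniform, so each stream is stationary, and Assumption 1 holds with a configuration whose root is $k$. Thus $\mathbb P(k\notin\mathcal K)\le\alpha$. Keep only the terms with $s\le n-1-D$. ∎

**Proof of Theorem 5.2.** Let $\pi$ be the minimum of $\mathbb Q_{\mathbf t}(\mathcal K\subseteq\{k_\star\})$ over the stated configurations. We use two mixtures of the laws $\mathbb Q_{\mathbf t}$, both with $t_j=v$ for $j\ge3$. Any stretch that surely contains no switch is a mixture of i.i.d. sequences, hence stationary.

First take $t_2=v-1$ and $t_1$ uniform on $[v-1]$. By Lemma A.2, the mixture lies in $\mathfrak P_{\rm ind}$ with $\xi_2=v-1$ and all other changepoints at $v$. So $\mathbb P(2\notin\mathcal K)\le\alpha$. The $v-u-r$ values $t_1\in[u,v-1-r]$ give admissible configurations with root 1. Hence $\pi(v-u-r)/(v-1)\le\alpha$.

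Next take $t_1=u$ and $t_2$ uniform on $\{u,\dots,n-1\}$. The mixture lies in $\mathfrak P_{\rm ind}$ with $\xi_2=u-1$ and $\xi_j=t_j$ otherwise, so again $\mathbb P(2\notin\mathcal K)\le\alpha$. The values $t_2\in[u+r,v]$ give admissible configurations with root 1. Hence $\pi(v-u-r)/(n-u)\le\alpha$. ∎

*Remark.* These bounds persist if validity is required only for geometrically mixing segments whose marginals really change. Let the periodic phase stay put with probability $\theta$ at each step, and let constant labels flip with probability $\theta$. After $\xi_k$, draw from $P_{1,k}$ with probability $\theta$ regardless of the label. Each segment is then a stationary hidden Markov process with an irreducible aperiodic finite chain, and the two marginals differ. As $\theta\to0$, these laws converge in total variation to those used above.

### A.5 Proof of Theorem 5.1

Note that $q\to0$, $m=o(n)$ and $\eta\to0$. Call an average within a segment *bad* if it deviates from its mean by at least $\delta/4$. For one stream and one fixed left or right endpoint, (5.1) bounds by $q/K$ the probability that some average of length at least $\ell$ is bad. Call an alarm of stream $j$ at time $i\le\xi_j$ *false*.

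With probability tending to one, uniformly, all of the following hold.

(a) No average of length $2m$ is bad. This fails with probability at most $KnBe^{-2\kappa m}\le qne^{-\kappa\sqrt n}$.

(b) There are fewer than $m$ false alarms in total. Under (a), a false alarm at $i$ requires a bad average of length at least $\ell$ ending at $i$. The expected number of such pairs $(i,j)$ is at most $nq$, so Markov's inequality bounds the additional failure probability by $\sqrt q$.

(c) No stream raises an alarm at time $\xi_\star$. The additional failure probability is at most $q$.

(d) Each stream $j$ raises alarms at all $i\in[\xi_j+\ell,\xi_j+2m]$. At such times the first $2m$ values in the window are pre-change. The choice $d=i-\xi_j$ then triggers an alarm unless an average starting at $\xi_j+1$ is bad. The additional failure probability is at most $q$.

By (b) and (c), no run for any $\mathbf X^{[-k]}$ starts at or before $\xi_\star$. For $k\ne k_\star$, (d) gives $\tilde F_{-k}\le\xi_\star+\ell$. At most $3m$ alarms then enter (2.1), and $3m=o(\eta n)$, so (2.1) holds for large $n$. Therefore
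$$F_{-k_\star}>\xi_\star,\qquad\xi_\star<F_{-k}\le\xi_\star+\ell\quad(k\ne k_\star).$$

Apply the same argument to the reversed streams, taking (c) at each stream's own changepoint. This gives $\xi_k-\ell\le G_k<\xi_k$ for all $k$ simultaneously.

It follows that $F_{-k_\star}>G_{k_\star}$, so $p_{(k_\star)}=1$. For $k\ne k_\star$, the condition on the lead gives $F_{-k}\le G_k$. Substituting in (2.2) completes the proof, since $\ell,L=o(n)$ and $\boldsymbol\xi$ is interior. ∎

### A.6 Proof of Theorem 6.2

**Lemma A.3.** *Let $Y_{1:\xi}$ and $Y_{\xi+1:n}$ be stretches of fixed stationary ergodic processes, under which $g$ has negative and positive mean respectively. Fix $0<\gamma\le\tau/5$ and use (6.1)–(6.2). Then*
$$\lim_{H\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P(|F-\xi|>H)=0,$$
*where the supremum is over $\xi\in[\tau n,(1-\tau)n]$ and all couplings of the segments.*

*Proof.* Extend the pre-change segment to a two-sided stationary process. Let $S_i^\infty$ be its CUSUM score with the supremum taken over all $d\ge0$. Since $g$ has negative mean, Birkhoff's theorem shows that this supremum is finite and attained. The sequence $S^\infty$ is stationary and ergodic.

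For $2W<i\le\xi$ we have $S_i\le S_i^\infty$, and $\mathbb P(S_i\ne S_i^\infty)\to0$ uniformly because $W\to\infty$. So the two differ at $o_P(n)$ such indices. For each fixed $x$, Birkhoff's theorem also gives
$$\max_{I}\ \bigl|\#\{i\in I:S_i^\infty\ge x\}-|I|\,\mathbb P(S_0^\infty\ge x)\bigr|=o_P(n),\tag{A.2}$$
where $I$ ranges over intervals in $[n]$. The same holds with strict inequalities. Each estimate below concerns a single segment and is uniform in $\xi$.

*Step 1: the raw onset is not early.* Choose $y$ with $\mathbb P(S_0^\infty>y)\le2\gamma\le\mathbb P(S_0^\infty\ge y)$. With probability tending to one, for every $i\in[L,\xi]$, more than $\gamma W$ indices $u\in(i-W,i]$ have $S_u\ge y$. On that event, an alarm at $i\le\xi$ forces $S_i^\infty>y$.

By (A.2), every interval $I\subseteq[L,\xi]$ then contains at most $2\gamma|I|+o_P(n)$ alarms. Since $2\gamma<1$ and $m$ is of order $n$, with probability tending to one no run of length $m$ fits inside $[L,\xi]$. A run starting before $\xi-H$ must therefore cover $[\xi-H,\xi]$, which forces $S_i^\infty>y$ throughout that interval. By ergodicity, the probability of this tends to zero as $H\to\infty$.

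*Step 2: the raw onset is not late.* Choose $x$ with $\mathbb P(S_0^\infty\ge x)\le\gamma/4$. The sums $\sum_{u=\xi+w}^{\xi+d}g_u$ involve only the post-change process, and diverge to $+\infty$ almost surely as $d\to\infty$. With probability tending to one as $H\to\infty$, they are at least $x$ for all $d\ge H$.

For large $n$ we have $H+m\le W$, so on this event $S_i\ge x$ for all $i\in[\xi+H,\xi+H+m-1]$. For such $i$, count the indices $u\in(i-W,i]$ with $S_u\ge S_i$. By (A.2), at most $\gamma W/4+o_P(n)$ of them satisfy $u\le\xi$. At most $H+m\le\gamma W/4+H+1$ satisfy $u>\xi$. With probability tending to one the total is at most $\gamma W$ for all these $i$, so $\tilde F\le\xi+H$.

*Step 3: the budget is met.* When $|\tilde F-\xi|\le H$, the left side of (2.1) is at most $2\gamma(\xi-L)+m+o_P(n)$. The right side is $3\gamma(\xi-L)+O(1)$. Since $\gamma(\xi-L)\ge2\gamma^2n-O(1)$ and $m=\gamma^2n/4+O(1)$, inequality (2.1) holds with probability tending to one. ∎

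**Proof of Theorem 6.2.** If $\gamma^2n\ge4$, then $m\le\gamma^2n/2$ and $m/W\le\gamma/2$. The bound of Theorem 6.1 under (6.2) is therefore at most
$$6K\gamma+8Km/W\le10K\gamma.\tag{A.3}$$
Since $\sum_e10K\gamma_e=\alpha$, a union bound proves part 1.

Two distinct stationary laws differ on some set in one of the generating algebras. These algebras are closed under complements, so some feature has negative mean before the change and positive mean after it. The same applies to the reversed stream, whose regimes are also distinct and ergodic.

Fix an index $e$ whose tuple consists of such features and has $\gamma_e\le\tau/5$. It is used for all large $n$. By Lemma A.3, its onsets satisfy $F_k,G_k=\xi_k+O_P(1)$. They are certified with probability tending to one, because the duration is $o(D)$ and $L+N\le4\tau n/5+4$. This gives $|\mathcal I_k|=O_P(1)$. If the lead diverges, then with probability tending to one $F_{k_\star}\le G_k$ for all $k\ne k_\star$, so all these $k$ are excluded. ∎

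### A.7 Proof of universality (Theorem 4.1)

The map $T$ places each changepoint in a block of bounded length and checks the frequencies of short patterns. It then keeps a coarsened copy of the blocks and simulates everything else.

*Step 1: locating the blocks.* Run Algorithm 2 with (6.1)–(6.2) and $\gamma=\min\{\tau/5,\varepsilon/(30K)\}$. Use features that have the signs required by Lemma A.3 under the working distributions. By (A.3), for large $n$, certification with an incorrect interval has probability at most $\varepsilon/3$ under every law in $\mathfrak P_{\rm seg}$.

Put $c=\gamma^2/8$. By Lemma A.3, there is an integer $H\ge1$ with the following property for large $n$. Under each $\mathbb P_{\boldsymbol\xi}$ in part 2, with probability at least $1-\varepsilon/3$, the onsets are certified and each is within $H$ of its changepoint.

Fix an integer $R\ge6KH/\varepsilon$ and draw $U$ uniformly modulo $R$. Divide time into blocks $(u,u+R]$ with $u\equiv U$. The map abstains unless the onsets are certified and, for each $k$, both $G_k$ and $F_k$ lie in one block $(u_k,u_k+R]$. For large $n$, such blocks lie inside $[n]$.

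*Step 2: coarsening.* Let $\nu_k=P_{0,k}+P_{1,k}$ and $\theta=\varepsilon/(3KR)$. Partition $\mathcal X_k$ into finitely many cells of positive $\nu_k$-measure, on each of which $dP_{1,k}/d\nu_k$ varies by at most $\theta$ outside a null set.

To *redraw* an observation means to replace it by a sample from $\nu_k$ conditioned on its cell. This replaces each of the two densities by its cell averages. It therefore changes each of $P_{0,k}$ and $P_{1,k}$ by at most $\theta$ in total variation.

*Step 3: checking frequencies.* For a word $z$ of cells, let $P_{0,k}(z)$ and $P_{1,k}(z)$ denote its probabilities under i.i.d. sampling. Let $J$ be the number of $R\times K$ arrays of cells. Choose $\zeta>0$ with $J\{(1+\zeta)^{2K}-1\}\le\varepsilon/3$. The map abstains unless, for every $k$ and every word $z$ of length at most $R$,

- $z$ occurs at most $(P_{0,k}(z)+\zeta)(u_k+1)$ times in $X_{1:u_k+R,\,k}$, and
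- $z$ occurs at most $(P_{1,k}(z)+\zeta)(n-u_k-R+1)$ times in $X_{u_k+1:n,\,k}$.

If it has not abstained, $T$ redraws the observations in each block. It fills stream $k$ with fresh $P_{0,k}$ samples before its block and fresh $P_{1,k}$ samples after it.

*Step 4: proof of part 1.* Condition on $U$. Let $\mathcal G$ be the event that $T$ does not abstain and all intervals are correct, and assume it has positive probability. On $\mathcal G$, the block of stream $k$ is the one containing $\xi_k$, which is nonrandom. Write it as $(u_k,u_k+R]$, and let $\mathbf Z$ be the array of cells in these nonrandom blocks.

The changepoints split any possible value $\mathbf z$ into words $z_{0,k}$ of length $\xi_k-u_k$ and $z_{1,k}$ of length $u_k+R-\xi_k$. The pre-change segment of stream $k$ has exactly $u_k+1$ windows of the first length. On $\mathcal G\cap\{\mathbf Z=\mathbf z\}$, the last of them shows $z_{0,k}$, and at most a fraction $P_{0,k}(z_{0,k})+\zeta$ of them do. This consequence depends on that segment alone. By Lemma A.1, it has probability at most $P_{0,k}(z_{0,k})+\zeta$.

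The reversed argument applies to the $n-u_k-R+1$ windows of the second length in the post-change segment. Since the $2K$ segments are independent,
$$\mathbb P(\mathcal G,\ \mathbf Z=\mathbf z\mid U)\le\prod_{k=1}^K\prod_{j=0}^1\bigl(P_{j,k}(z_{j,k})+\zeta\bigr)\le\mathbb P_{\boldsymbol\xi}(\mathbf Z=\mathbf z)+\frac\varepsilon{3J}.$$

On $\mathcal G$, the output is drawn from a kernel $\Lambda(\cdot\mid\mathbf Z)$. By Step 2, the mixture $\sum_{\mathbf z}\mathbb P_{\boldsymbol\xi}(\mathbf Z=\mathbf z)\Lambda(\cdot\mid\mathbf z)$ is within $KR\theta=\varepsilon/3$ of $\mathbb P_{\boldsymbol\xi}$. Hence
$$\mathbb P(T(\mathbf X)\in E,\ \mathcal G\mid U)\le\mathbb P_{\boldsymbol\xi}(E)+2\varepsilon/3.$$
Average over $U$ and add the error $\varepsilon/3$ from Step 1.

*Step 5: proof of part 2.* The event involving $H$ in Step 1 fails with probability at most $\varepsilon/3$. A block boundary cuts some interval $[\xi_k-H,\xi_k+H]$ with probability at most $2KH/R\le\varepsilon/3$.

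Outside these events, each selected block contains its changepoint. Each count in Step 3 is then within $R$ of the count over an i.i.d. segment of length at least $\tau n$. There are finitely many words, so by the law of large numbers all checks pass with probability tending to one, uniformly in $\boldsymbol\xi$.

*Step 6: transferring a procedure.* Set $\mathcal K(\bot)=[K]$. By part 1, $\mathcal K(T(\mathbf X))$ misses the root with probability at most $\alpha+\varepsilon$ under every law in $\mathfrak P_{\rm seg}$. Let $\tilde{\mathcal K}$ equal this set with probability $\alpha/(\alpha+\varepsilon)$, independently of everything else, and $[K]$ otherwise. Then $\tilde{\mathcal K}$ is valid at level $\alpha$.

Under each $\mathbb P_{\boldsymbol\xi}$ in part 2, the two parts together show that the law of $T(\mathbf X)$ is within $2\varepsilon$ of $\mathbb P_{\boldsymbol\xi}$. The laws of $\tilde{\mathcal K}$ and $\mathcal K$ therefore differ by at most $2\varepsilon+\varepsilon/\alpha\le3\varepsilon/\alpha$. ∎
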